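\documentclass[12pt]{article}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\begin{document}
\title{A Direct Proof of the Finite-horizon Optimality Theorem for Continuous-time Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Wei and Chen on continuous-time Markov decision processes with denumerably many states, unbounded transition and cost rates, and randomized history-dependent policies. The theorem says that the finite-horizon value function is the unique solution of the optimality equation, and that some deterministic Markov policy is optimal. The usual proofs construct a solution of the equation and then verify it by Dynkin's formula. We show that the construction can be omitted. The infimum of the cost over all policies, all starting times and all conditionings on the past is Lipschitz in time and satisfies one of the two inequalities in the optimality equation. Running its greedy policy forces equality. For the constrained case we also prove the characterization and compactness of the occupation measures, the existence of an optimal Markov policy, and strong duality. A population model with batch arrivals illustrates the results.
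\end{abstract}

\section{Introduction}

Continuous-time Markov decision processes (CTMDPs) describe the control of queues, epidemics and other populations. In such models the transition and cost rates grow with the state. The finite-horizon optimality equation is then an infinite system of nonlinear differential equations with unbounded coefficients, and the contraction argument available for bounded rates does not apply. Working with randomized history-dependent policies, Wei and Chen \cite{wc} proved the following:
\begin{itemize}
\item[(i)] The value function is the unique solution of the optimality equation, and an optimal deterministic Markov policy exists \cite[Theorem 4.2]{wc};
\item[(ii)] The constrained problem is a linear program over a compact convex set of occupation measures, and has an optimal Markov policy \cite[Theorems 5.1 and 5.2]{wc};
\item[(iii)] Under the Slater condition, this program and its dual have optimal solutions and equal values \cite[Theorem 5.3]{wc}.
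\end{itemize}
Our main goal is a simpler proof of (i). We prove (ii) and (iii) as well.

For the unconstrained case, let us recall the earlier methods. Finite models were treated in \cite{mill}, bounded rates in \cite{pli,yush}, and unbounded rates under Markov policies in \cite{van,w}. The proof in \cite{wc} takes the existence of a solution from \cite{w}. It identifies that solution by means of a conditional moment estimate, a conditional forward equation and a monotone class argument. Guo, Huang and Huang \cite{ghh} solve truncated models with bounded rates, extract a convergent subsequence of their solutions, pass to the limit in the equation, and then apply Dynkin's formula. Guo, Liu and Zhang \cite{glz} follow the same plan for a risk-sensitive criterion, with a short proof of the required form of Dynkin's formula. Huang \cite{huang} obtains a solution by successive approximation. Each of these proofs has an existence stage and a verification stage. Closer in spirit to ours is the work of Liao and Shao \cite{ls}, who start from the value function. They assume bounded transition rates, prove the full dynamic programming principle by compactness and concatenation of control laws, and obtain a viscosity solution.

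In this paper we remove the existence stage. The tools that verification needs in any case, namely Dynkin's formula and a measurable minimizer, are enough to prove the whole theorem. Write the optimality equation as $\dot g+Hg=0$. Let $g(j,t)$ be the infimum of the expected cost over a time interval of length $T-t$ at whose beginning the state is $j$. The infimum runs over the policy, the position of the interval, and the past event on which we condition. This choice has three consequences.
\begin{itemize}
\item The set over which we minimize does not depend on $t$, so $g$ is Lipschitz in $t$.
\item That set is closed under conditioning on a later state, so $\dot g+Hg\leq0$.
\item The policy attaining the minimum in $Hg$ costs $g$ plus the expected integral of $\dot g+Hg$. No policy costs less than $g$, so $\dot g+Hg=0$.
\end{itemize}
There is no approximating model, iteration, fixed point theorem or compactness argument in a function space, and the Markov property is never used. The third-moment condition of \cite{wc} is not needed either (see Theorem \ref{thm:main}).

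For the constrained case we keep the convex analytic approach of \cite{wc}, which is also that of Guo, Huang and Zhang \cite{ghz}. Its main step is to show that every solution of the balance equation comes from a Markov policy. We do this by an elementary $\ell^1$ inequality, in place of transition functions and backward equations (see Theorem \ref{thm:occ}).

Section 2 describes the model. Section 3 states the assumptions and proves the two standard tools. Sections 4 and 5 treat the unconstrained and the constrained problem, and Section 6 contains an example.

\section{The control model and optimization problem}

We use the model of \cite{wc}:
$$\{S,\ A,\ (A(i),i\in S),\ q(j|i,a),\ c_0,\ (c_n,d_n,1\leq n\leq N)\}.$$
Here $S$ is denumerable and discrete, $A$ is Polish, and each $A(i)\subseteq A$ is a nonempty Borel set. Put $K:=\{(i,a):i\in S,\ a\in A(i)\}$. The costs $c_n$ and the rates $q(j|\cdot)$ are real Borel functions on $K$, the $d_n$ are real numbers, and
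$$q(j|i,a)\geq0\ \ (j\neq i),\qquad \sum_{j\in S}q(j|i,a)=0,\qquad q^*(i):=\sup_{a\in A(i)}|q(i|i,a)|<\infty.$$

Let $\{\xi_t\}$ be the canonical right-continuous jump process on $S$, with natural filtration $\{\mathcal F_t\}$ and jump epochs $T_m\uparrow T_\infty$. From time $T_\infty$ on, it stays at an extra point $i_\infty$.

\begin{defn}
A (randomized history-dependent) policy is a predictable transition probability $\pi(da|\omega,t)$, $t\geq0$, concentrated on $A(\xi_{t-})$ for $t<T_\infty$. It is Markov if it has the form $\varphi(da|\xi_{t-},t)$. It is deterministic Markov if, in addition, $\varphi(\cdot|i,t)$ is the point mass at $f(i,t)$ for a Borel map $f$. The set of all policies is $\Pi$.
\end{defn}

A Markov policy specified on $[0,T]$ is extended to later times by its value at $T$. For a function $F$ on $K$ we abbreviate
$$F(\xi_t,\pi_t):=\int_AF(\xi_{t-},a)\,\pi(da|\omega,t).$$
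This notation appears only in integrals with respect to time, where the difference between $\xi_{t-}$ and $\xi_t$ does not matter.

A policy $\pi$ and an initial state $i$ determine a law $P_i^\pi$ by the standard construction \cite{jacod,kit}. Its defining properties are that $\xi_0=i$ and that, for every nonnegative predictable $Z(t,l)$, $l\in S$,
\begin{equation}\label{comp}
E_i^\pi\sum_{m\geq1:\,T_m<\infty}Z(T_m,\xi_{T_m})
=E_i^\pi\int_0^{T_\infty}\sum_{l\neq\xi_{t-}}Z(t,l)\,q(l|\xi_t,\pi_t)\,dt.
\end{equation}
By construction, the restriction of $P_i^\pi$ to $\mathcal F_s$ depends only on the restriction of $\pi$ to $[0,s]$.

Fix a horizon $T>0$ and an initial distribution $\gamma$, and put $P_\gamma^\pi:=\sum_i\gamma(i)P_i^\pi$. The expected total costs are
$$V_n(i,\pi):=E_i^\pi\int_0^Tc_n(\xi_t,\pi_t)\,dt,\qquad V_n(\pi):=E_\gamma^\pi\int_0^Tc_n(\xi_t,\pi_t)\,dt.$$

\begin{defn}
A policy is optimal if it minimizes $V_0(i,\cdot)$ over $\Pi$ for every $i\in S$. A policy $\pi$ is feasible if $V_n(\pi)\leq d_n$ for $1\leq n\leq N$. A feasible policy is constrained-optimal if it minimizes $V_0(\cdot)$ among feasible policies.
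\end{defn}

\section{Preliminaries}

For a function $u$ on $S$, write
$$Qu(i,a):=\sum_{j\in S}q(j|i,a)u(j),\qquad Hu(i):=\inf_{a\in A(i)}\{c_0(i,a)+Qu(i,a)\}.$$
If $u$ also depends on time, then $u_t:=u(\cdot,t)$, and $\dot u$ is the time derivative, set to zero where it does not exist. The letter $C$ denotes finite constants.

\begin{ass}\label{ass:growth}
There are a function $w\geq1$ on $S$ and constants $\rho,L,M>0$ such that, on $K$,
\begin{itemize}
\item[{\rm(i)}] $Qw^k\leq\rho w^k$ for $k=1,2$;
\item[{\rm(ii)}] $q^*\leq Lw$, and $|c_n|\leq Mw$ for $0\leq n\leq N$.
\end{itemize}
\end{ass}

\begin{ass}\label{ass:cont}
For all $i,j\in S$ and $0\leq n\leq N$, the set $A(i)$ is compact, and $c_n(i,a)$, $q(j|i,a)$ and $Qw(i,a)$ are continuous in $a\in A(i)$.
\end{ass}

These are the hypotheses of \cite[Theorem 4.2]{wc} without the drift condition on $w^3$. The drift conditions there read $Qw^k\leq\rho_kw^k+b_k$, which is equivalent to our form because $w\geq1$. Whenever $Qw^k\leq\rho w^k$, we have
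\begin{equation}\label{abs}
\sum_{j\in S}|q(j|i,a)|\,w^k(j)=Qw^k(i,a)+2|q(i|i,a)|\,w^k(i)\leq(\rho+2L)\,w^{k+1}(i).
\end{equation}
In particular, if $|u|\leq Cw$, then $|Qu|$ and $|Hu|$ are bounded by a multiple of $w^2$. Let $B_{w^k}$ be the space of Borel functions $u$ on $S\times[0,T]$ for which $u/w^k$ is bounded.

We shall minimize over the following objects.

\begin{defn}
A \emph{start at $j\in S$} is a triple $(s,\pi,P)$ with $s\geq0$, $\pi\in\Pi$ and $P=P_i^\pi(\cdot\,|B)$, where $i\in S$, $B\in\mathcal F_s$, $B\subseteq\{\xi_s=j\}$ and $P_i^\pi(B)>0$. We write $E$ for the expectation under $P$.
\end{defn}

For example, $(0,\pi,P_j^\pi)$ is a start at $j$. Starts are closed under conditioning: if $(s,\pi,P)$ is a start, $t\geq s$ and $P(\xi_t=l)>0$, then $(t,\pi,P(\cdot\,|\xi_t=l))$ is a start at $l$.

\begin{lem}\label{lem:dynkin}
Suppose that Assumption \ref{ass:growth} holds. Let $(s,\pi,P)$ be a start at $j$, and let $t\geq s$.
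\begin{itemize}
\item[{\rm(a)}] $P(t<T_\infty)=1$, and $Ew^k(\xi_t)\leq e^{\rho(t-s)}w^k(j)$ for every $k\geq1$ with $Qw^k\leq\rho w^k$.
\item[{\rm(b)}] If $u:S\times[s,t]\to\mathbb R$ is absolutely continuous in time, $|u|\leq Cw$ and $|\dot u|\leq Cw^2$, then
$$Eu_t(\xi_t)=u_s(j)+E\int_s^t\big[\dot u_r(\xi_r)+Qu_r(\xi_r,\pi_r)\big]dr.$$
\item[{\rm(c)}] $P(\xi_t=j)\geq e^{-q^*(j)(t-s)}$.
\end{itemize}
\end{lem}

\begin{proof}
The process $I_BI_{(s,\infty)}$ is predictable, so (\ref{comp}) holds under $P$ for all $Z$ that vanish up to time $s$. Set $w(i_\infty):=\infty$ and
$$\tau_n:=t\wedge\inf\{r\geq s:w(\xi_r)>n\}.$$
By (\ref{comp}), the expected number of jumps in $(s,\tau_n]$ is at most $Ln(t-s)$. Hence $\tau_n<T_\infty$ a.s.

Let $k$ be as in (a), and let $u$ be absolutely continuous in time with $|u|\leq Cw^k$ and $|\dot u|\leq Cw^{k+1}$. The increment of $u_r(\xi_r)$ over $[s,\tau_n]$ is the integral of $\dot u_r(\xi_r)$ plus the sum of its jumps. Apply (\ref{comp}) to the positive and negative parts of
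$$Z(r,l):=[u_r(l)-u_r(\xi_{r-})]\,I_{\{s<r\leq\tau_n\}}.$$
Both expectations are finite by (\ref{abs}), since $w(\xi_{r-})\leq n$ on $(s,\tau_n]$. We obtain
\begin{equation}\label{stopped}
Eu_{\tau_n}(\xi_{\tau_n})=u_s(j)+E\int_s^{\tau_n}\big[\dot u_r(\xi_r)+Qu_r(\xi_r,\pi_r)\big]dr.
\end{equation}

(a) For $u_r=e^{-\rho r}w^k$ the integrand is nonpositive, so
\begin{equation}\label{moment}
Ew^k(\xi_{\tau_n})\leq e^{\rho(t-s)}w^k(j).
\end{equation}
Since $w(\xi_{\tau_n})>n$ on $\{\tau_n<t\}$, it follows that $P(\tau_n<t)\to0$. The $\tau_n$ increase, so almost surely $\tau_n=t$ for large $n$. Thus $t<T_\infty$ a.s., and Fatou's lemma gives the moment bound.

(b) Let $n\to\infty$ in (\ref{stopped}). The variables on the left are bounded in $L^2$ by (\ref{moment}) with $k=2$, hence uniformly integrable. The integrand on the right is dominated by $Cw^2(\xi_r)$, which is integrable by (a).

(c) Apply (b) to $u_r(i)=e^{q^*(j)r}I_{\{i=j\}}$, for which $\dot u+Qu\geq0$.
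\end{proof}

\begin{lem}\label{lem:select}
Suppose that Assumptions \ref{ass:growth} and \ref{ass:cont} hold, and let $v\in B_w$ be continuous in time. Then $Qv_t(j,a)$ is continuous in $(t,a)$, and $Hv_t(j)$ is continuous in $t$. Moreover, there is a deterministic Markov policy $f$, called \emph{$v$-greedy}, such that $f(j,t)$ attains the infimum in $Hv_t(j)$ for all $j\in S$ and $t\in[0,T]$.
\end{lem}

\begin{proof}
Let $|v|\leq Cw$. The terms of the series $Q(Cw\pm v_t)(j,a)$ are continuous in $(t,a)$, and all but the diagonal one are nonnegative. So both series are lower semicontinuous. Subtracting the continuous function $CQw(j,a)$, we see that both $\pm Qv_t(j,a)$ are lower semicontinuous. Hence $c_0(j,a)+Qv_t(j,a)$ is continuous on the compact set $[0,T]\times A(j)$. For any continuous function on this set, the minimum over $a$ is continuous in $t$ and is attained by a Borel function of $t$ (the measurable maximum theorem \cite[Theorem 18.19]{al}).
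\end{proof}

\begin{rem}
Neither lemma involves a new idea. Summing the jumps and compensating them is the usual route to Dynkin's formula; see, for instance, \cite[Theorem 3.1]{glz}. Stopping on the level sets of $w$ is the usual Lyapunov argument. The continuity argument is that of \cite[Lemma 8.3.7]{hl}.
\end{rem}

\section{Dynamic programming for the unconstrained case}

Following \cite{wc}, for $i,j\in S$ and $s\in[0,T]$ define
$$U(i,j,s,\pi):=E_i^\pi\left[\int_s^Tc_0(\xi_t,\pi_t)\,dt\ \bigg|\ \xi_s=j\right],\qquad U^*(i,j,s):=\inf_\pi U(i,j,s,\pi).$$
The infimum is over the policies for which the conditional expectation has a meaning, that is, those with $P_i^\pi(\xi_s=j)>0$. By Lemma \ref{lem:dynkin}(c), every policy qualifies when $i=j$. If no policy qualifies, we set $U^*(i,j,s):=U^*(j,j,s)$.

We first rewrite Dynkin's formula in terms of costs.

\begin{lem}\label{lem:verify}
Suppose that Assumptions \ref{ass:growth} and \ref{ass:cont} hold. Let $v\in B_w$ be absolutely continuous in time, with $v_T=0$ and $|\dot v|\leq Cw^2$. Then for every start $(s,\pi,P)$ at $j$ with $s\leq T$,
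\begin{equation}\label{verify}
E\int_s^Tc_0(\xi_t,\pi_t)\,dt\ \geq\ v(j,s)+E\int_s^T(\dot v_t+Hv_t)(\xi_t)\,dt.
\end{equation}
Equality holds if $\pi$ agrees with a $v$-greedy policy on $(s,T]$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:dynkin}(b), the left side equals
$$v(j,s)+E\int_s^T\big[\dot v_t(\xi_t)+(c_0+Qv_t)(\xi_t,\pi_t)\big]dt.$$
Now $c_0+Qv_t\geq Hv_t$, with equality at a greedy action.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{ass:growth} and \ref{ass:cont} hold.
\begin{itemize}
\item[{\rm(a)}] For every $i\in S$, the function $U^*(i,\cdot,\cdot)$ is the unique solution in $B_w$ of
\begin{equation}\label{hjb}
g(j,s)=\int_s^T\inf_{a\in A(j)}\Big\{c_0(j,a)+\sum_{l\in S}g(l,t)q(l|j,a)\Big\}dt,\qquad j\in S,\ s\in[0,T].
\end{equation}
\item[{\rm(b)}] There is an optimal deterministic Markov policy, namely any greedy policy for this solution.
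\end{itemize}
\end{thm}

\begin{proof}
(a) For $j\in S$ and $t\in[0,T]$, define
\begin{equation}\label{defg}
g(j,t):=\inf\left\{E\int_s^{s+T-t}c_0(\xi_r,\pi_r)\,dr:\ (s,\pi,P)\text{ is a start at }j\right\}.
\end{equation}
Note that $s$ ranges over all of $[0,\infty)$. By Lemma \ref{lem:dynkin}(a), each expectation in (\ref{defg}) is a Lipschitz function of $t$ with constant $Me^{\rho T}w(j)$, and it vanishes at $t=T$. The infimum inherits both properties. In particular, Lemma \ref{lem:verify} applies to $g$.

\medskip\noindent\emph{Step 1: $\dot g+Hg\leq0$ almost everywhere.}
Fix $j\in S$ and $0<\varepsilon\leq t\leq T$, and take any start $(s,\pi,P)$ at $j$. Conditioning on $\xi_{s+\varepsilon}=l$ gives a start at $l$, whose expected cost over the next $T-t$ units of time is at least $g_t(l)$. Combining this with Lemma \ref{lem:dynkin}(b) for the fixed function $g_t$ on $S$, we get
\begin{align*}
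E\int_s^{s+\varepsilon+T-t}c_0(\xi_r,\pi_r)\,dr
&\geq E\left[\int_s^{s+\varepsilon}c_0(\xi_r,\pi_r)\,dr+g_t(\xi_{s+\varepsilon})\right]\\
&=g_t(j)+E\int_s^{s+\varepsilon}(c_0+Qg_t)(\xi_r,\pi_r)\,dr\\
&\geq g_t(j)+\int_0^\varepsilon E\big[Hg_t(\xi_{s+r})\big]dr.
\end{align*}
By (\ref{abs}) there is $C\geq0$ with $Hg_t+Cw^2\geq0$. Parts (c) and (a) of Lemma \ref{lem:dynkin} then give
$$E\big[Hg_t(\xi_{s+r})\big]\geq e^{-q^*(j)r}(Hg_t+Cw^2)(j)-Ce^{\rho r}w^2(j)=:\ell(r).$$
The function $\ell$ is continuous, does not depend on the start, and has $\ell(0)=Hg_t(j)$. Taking the infimum over starts yields
$$g(j,t-\varepsilon)-g(j,t)\geq\int_0^\varepsilon\ell(r)\,dr.$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives $-\dot g_t(j)\geq Hg_t(j)$ wherever the derivative exists.

\medskip\noindent\emph{Step 2: equality holds.}
Let $f$ be $g$-greedy and fix $j\in S$. Since $(0,f,P_j^f)$ is a start at $j$, we have $g(j,0)\leq V_0(j,f)$. By the equality case of (\ref{verify}),
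$$0\leq V_0(j,f)-g(j,0)=\sum_{l\in S}\int_0^TP_j^f(\xi_t=l)\,(\dot g_t+Hg_t)(l)\,dt.$$
Every integrand is nonpositive a.e.\ by Step 1, so every integrand vanishes a.e. As $P_j^f(\xi_t=j)>0$ by Lemma \ref{lem:dynkin}(c), we get $(\dot g_t+Hg_t)(j)=0$ for almost all $t$. Since $j$ was arbitrary and $g_T=0$, integration gives (\ref{hjb}).

\medskip\noindent\emph{Step 3: every solution equals $U^*(i,\cdot,\cdot)$.}
Let $v\in B_w$ solve (\ref{hjb}). Then $v$ is absolutely continuous in time, $v_T=0$, and $\dot v=-Hv$ a.e. Also $|\dot v|\leq Cw^2$ by (\ref{abs}). If $P_i^\pi(\xi_s=j)>0$, then (\ref{verify}) with $B=\{\xi_s=j\}$ gives $U(i,j,s,\pi)\geq v(j,s)$. Replacing $\pi$ by a $v$-greedy policy after time $s$ leaves $P_i^\pi(\xi_s=j)$ unchanged and gives equality. Hence $U^*(i,j,s)=v(j,s)$. If no policy qualifies, the same conclusion follows from the case $i=j$.

(b) Step 2 shows that $V_0(j,f)=g(j,0)$, and (\ref{defg}) gives $g(j,0)\leq V_0(j,\pi)$ for all $\pi\in\Pi$.
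\end{proof}

\begin{rem}
(a) Step 1 is one half of Bellman's classical derivation of the optimality equation. Turning an optimality inequality into an equality by running a greedy policy is a familiar device from negative dynamic programming in discrete time; see \cite{strauch}. Lipschitz continuity of the value function was obtained in \cite{ls}, for bounded rates, by shifting controls in time. What we add is the use of the infimum (\ref{defg}). It allows these ideas to be combined for unbounded rates without shifting policies, conditioning on whole histories, or concatenating nearly optimal policies.

(b) Formula (\ref{defg}) relies on the data being independent of time, as they are in \cite{wc}. We make no claim about the models with time-dependent data or Borel state spaces that some of the works cited in Section 1 cover.
\end{rem}

\section{Linear programming for the constrained case}

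In this section we add the remaining hypotheses of \cite{wc}. We write $\eta(F)$ for the integral of $F$ with respect to a measure $\eta$.

\begin{ass}\label{ass:third}
$Qw^3\leq\rho w^3$ on $K$ (after increasing $\rho$ if necessary), $\gamma(w^3)<\infty$, and the set $\{i\in S:w(i)\leq m\}$ is finite for every $m$.
\end{ass}

Let $X:=[0,T]\times K$. The occupation measure of $\pi\in\Pi$ is the probability measure
$$\eta^\pi(dt,i,da):=\frac1TE_\gamma^\pi\big[I_{\{\xi_{t-}=i\}}\pi(da|\omega,t)\big]dt$$
on $X$. By the definitions and Lemma \ref{lem:dynkin}(a),
\begin{equation}\label{third}
V_n(\pi)=T\eta^\pi(c_n),\qquad \eta^\pi(w^3)\leq e^{\rho T}\gamma(w^3).
\end{equation}
Put $\mathcal D:=\{\eta^\pi:\pi\in\Pi\}$ and $\mathcal D_0:=\{\eta\in\mathcal D:T\eta(c_n)\leq d_n,\ 1\leq n\leq N\}$. The $w^2$-weak topology is the coarsest one in which $\eta\mapsto\eta(F)$ is continuous for each continuous $F$ with $F/w^2$ bounded. It is metrizable, because multiplication by $w^2$ turns it into the usual weak topology of finite measures.

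For $h\in B_{w^2}$, define
$$\bar h(i,t):=\int_t^Th(i,r)\,dr,\qquad \Lambda h(t,i,a):=h(i,t)-Q\bar h_t(i,a).$$
For a measure $\eta\geq0$ on $X$ with $\eta(w^2)<\infty$, define
$$p_j^\eta(t):=\gamma(j)+T\int_{[0,t]\times K}q(j|i,a)\,\eta(dr,i,da).$$
If $k\in\{1,2\}$, $h\in B_{w^k}$ and $\eta(w^{k+1})<\infty$, then (\ref{abs}) and Fubini's theorem give
\begin{equation}\label{fubini}
T\eta(\Lambda h)-\gamma(\bar h_0)=\sum_{j\in S}\int_{[0,T]}h(j,t)\big[T\eta(dt,j,A)-p_j^\eta(t)\,dt\big].
\end{equation}

\begin{thm}\label{thm:occ}
Suppose that Assumptions \ref{ass:growth}, \ref{ass:cont} and \ref{ass:third} hold.
\begin{itemize}
\item[{\rm(a)}] For a measure $\eta\geq0$ on $X$ with $\eta(w^2)<\infty$, the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $\eta\in\mathcal D$;
\item[{\rm(ii)}] $T\eta(\Lambda h)=\gamma(\bar h_0)$ for every continuous $h\in B_w$;
\item[{\rm(iii)}] $T\eta(dt,j,A)=p_j^\eta(t)\,dt$ for every $j\in S$;
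\item[{\rm(iv)}] $\eta=\eta^\varphi$ for some Markov policy $\varphi$.
\end{itemize}
\item[{\rm(b)}] $\mathcal D$ and $\mathcal D_0$ are convex, and compact in the $w^2$-weak topology.
\end{itemize}
\end{thm}

\begin{proof}
(a) To get (ii) from (i), apply Lemma \ref{lem:dynkin}(b) to $u=\bar h$ and the start $(0,\pi,P_i^\pi)$, and average over $i$ with weights $\gamma(i)$. To get (iii) from (ii), use (\ref{fubini}) with continuous functions $h$ supported on one state. Clearly (iv) implies (i).

Assume (iii). Disintegrate $\eta$ on each $[0,T]\times A(i)$ as $\eta(dt,i,da)=\varphi(da|i,t)\,\eta(dt,i,A)$. The occupation measure $\eta^\varphi$ disintegrates with the same kernel $\varphi$, and it satisfies (iii) by the preceding paragraph. So it suffices to show that $z_j:=p_j^\eta-p_j^{\eta^\varphi}$ vanishes for each $j$. With $q_r(j|i):=\int_Aq(j|i,a)\varphi(da|i,r)$, condition (iii) for the two measures gives
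$$z_j(t)=\int_0^t\sum_{i\in S}z_i(r)q_r(j|i)\,dr.$$
Since $q_r(j|i)\geq0$ for $i\neq j$,
$$|z_j(t)|=\int_0^t\operatorname{sgn}(z_j(r))\sum_{i\in S}z_i(r)q_r(j|i)\,dr\leq\int_0^t\sum_{i\in S}|z_i(r)|\,q_r(j|i)\,dr.$$
Now sum over $j$. Fubini's theorem applies, because $\sum_j|q_r(j|i)|\leq2Lw(i)$ and both measures integrate $w$. As $\sum_jq_r(j|i)=0$, we obtain $\sum_j|z_j(t)|\leq0$. This proves (iv).

(b) Condition (ii) is affine in $\eta$, so $\mathcal D$ is convex. The subsets $\{w\leq m\}$ of $X$ are compact and open, and (\ref{third}) gives $\eta(w^2I_{\{w>m\}})\leq C/m$ for all $\eta\in\mathcal D$. By Prokhorov's theorem, any sequence in $\mathcal D$ has a weakly convergent subsequence. The tail bound passes to the limit and shows that the convergence is $w^2$-weak. For continuous $h\in B_w$, the function $\Lambda h$ is continuous by Lemma \ref{lem:select}, and $|\Lambda h|\leq Cw^2$. Hence the limit satisfies (ii) and belongs to $\mathcal D$. Thus $\mathcal D$ is compact, and $\mathcal D_0$ is a closed convex subset of it.
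\end{proof}

\begin{rem}
The choice of $\varphi$ is the standard one and is also made in \cite{wc}. The estimate of $|z_j|$ is the well-known $\ell^1$ contraction argument for forward equations, a discrete form of Kato's inequality. Sufficiency of Markov policies is proved in much greater generality in \cite{fms}, using minimal solutions of the forward equation.
\end{rem}

\begin{thm}\label{thm:con}
Suppose that Assumptions \ref{ass:growth}, \ref{ass:cont} and \ref{ass:third} hold and that a feasible policy exists. Then some Markov policy is constrained-optimal.
\end{thm}

\begin{proof}
The continuous function $\eta\mapsto T\eta(c_0)$ attains its minimum on the nonempty compact set $\mathcal D_0$. By Theorem \ref{thm:occ}(a), a minimizer is the occupation measure of a Markov policy.
\end{proof}

Feasibility, which is plainly necessary here, is left implicit in \cite{wc}. We turn to the two linear programs of that paper, written without slack variables and with nonnegative multipliers:
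\begin{align*}
\mathbf P:\quad&\text{minimize }\ T\eta(c_0)\ \text{ over measures }\eta\geq0\text{ on }X\text{ with }\eta(w^3)<\infty,\\
&\text{subject to }\ T\eta(dt,j,A)=p_j^\eta(t)\,dt\ \ (j\in S),\quad T\eta(c_n)\leq d_n\ \ (1\leq n\leq N);\\[4pt]
\mathbf P^*:\quad&\text{maximize }\ \frac1T\gamma(\bar h_0)-\sum_{n=1}^N\lambda_nd_n\ \text{ over }h\in B_{w^2}\text{ and }\lambda_1,\ldots,\lambda_N\geq0,\\
&\text{subject to }\ \Lambda h\leq T\Big(c_0+\sum_{n=1}^N\lambda_nc_n\Big)\text{ on }X.
\end{align*}

\begin{ass}\label{ass:slater}
Some policy $\pi$ satisfies $V_n(\pi)<d_n$ for all $1\leq n\leq N$.
\end{ass}

The proof of the next theorem follows the plan of \cite{wc}: find Lagrange multipliers, then solve the optimality equation for the penalized cost.

\begin{thm}\label{thm:dual}
Under Assumptions \ref{ass:growth}, \ref{ass:cont}, \ref{ass:third} and \ref{ass:slater}, both $\mathbf P$ and $\mathbf P^*$ have optimal solutions, and their values are equal.
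\end{thm}

\begin{proof}
By Theorem \ref{thm:occ}(a) and (\ref{third}), the feasible set of $\mathbf P$ is $\mathcal D_0$. So $\mathbf P$ has an optimal solution $\eta$ by Theorem \ref{thm:con}. Call its value $V^*$. If $(h,\lambda)$ is feasible for $\mathbf P^*$, then (\ref{fubini}) with $k=2$ gives
$$\frac1T\gamma(\bar h_0)=\eta(\Lambda h)\leq V^*+\sum_{n=1}^N\lambda_nd_n.$$
Thus the value of $\mathbf P^*$ is at most $V^*$.

The set $\{(V_0(\pi),\ldots,V_N(\pi)):\pi\in\Pi\}$ is convex by Theorem \ref{thm:occ}(b). It does not meet the open orthant $\{y_0<V^*,\ y_1<d_1,\ldots,y_N<d_N\}$. Separating these sets, we find $\lambda_0,\ldots,\lambda_N\geq0$, not all zero, such that
\begin{equation}\label{lagrange}
\lambda_0(V_0(\pi)-V^*)+\sum_{n=1}^N\lambda_n(V_n(\pi)-d_n)\geq0\qquad\text{for all }\pi\in\Pi.
\end{equation}
Assumption \ref{ass:slater} excludes $\lambda_0=0$, so we may take $\lambda_0=1$.

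Apply Theorem \ref{thm:main} with the cost $c:=c_0+\sum_{n=1}^N\lambda_nc_n$. Let $g$ be the solution and $f$ the optimal policy, and put
$$h(i,t):=T\min_{a\in A(i)}\{c(i,a)+Qg_t(i,a)\}.$$
Then $h\in B_{w^2}$ and $\bar h=Tg$, so $\Lambda h=h-TQg\leq Tc$. Hence $(h,\lambda)$ is feasible for $\mathbf P^*$. By (\ref{lagrange}), its value is
$$\gamma(g_0)-\sum_{n=1}^N\lambda_nd_n=V_0(f)+\sum_{n=1}^N\lambda_n(V_n(f)-d_n)\geq V^*.$$
So $(h,\lambda)$ is optimal and the two values agree.
\end{proof}

\section{An example}

We close with a model in which the transition rates, the costs and the jump sizes may all be unbounded.

\begin{exm}\label{exm}
(A population with batch arrivals and controlled removal.) Let $S:=\{0,1,2,\ldots\}$ and $A(i):=[0,1]$. Given numbers $\beta_m\geq0$, put $\sigma_k:=\sum_{m\geq1}m^k\beta_m$. The off-diagonal rates are
$$q(i+m|i,a):=(i+1)\beta_m\quad(m\geq1),\qquad q(i-1|i,a):=ai\quad(i\geq1),$$
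and zero otherwise. Take $N:=1$, $c_0(i,a):=i+a^2$, $c_1(i,a):=a$ and $d_1>0$.
\end{exm}

\begin{prop}
If $\sigma_2<\infty$, then Theorem \ref{thm:main} applies to Example \ref{exm}. If $\sigma_3<\infty$ and $\sum_ii^3\gamma(i)<\infty$, then Theorems \ref{thm:occ}--\ref{thm:dual} apply as well.
\end{prop}

\begin{proof}
Let $w(i):=i+1$. From $(w+m)^k-w^k\leq(2^k-1)m^kw^{k-1}$ we get $Qw^k\leq(2^k-1)\sigma_kw^k$ for $k=1,2,3$. Also $q^*\leq(\sigma_0+1)w$ and $|c_n|\leq w$. The costs, the rates and $Qw(i,a)=\sigma_1(i+1)-ai$ are continuous in $a$, and the sets $\{w\leq m\}$ are finite. Finally, the policy $a\equiv0$ satisfies Assumption \ref{ass:slater}.
\end{proof}

\begin{rem}
If $\sigma_2<\infty=\sigma_3$, then every weight with $|c_0|\leq Mw$ has $Qw^3=\infty$. So the hypotheses of Theorem \ref{thm:main} are strictly weaker than those of \cite[Theorem 4.2]{wc}.
\end{rem}

\end{document}
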